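# Almost Separable Allocation Problems: Exact Shapley Values and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an allocation game, a coalition is worth the best total value of the indivisible goods that its members can receive. Computing the Shapley value of such a game is #P-hard. Lupia, Mendicelli, Ribichini, Scarcello and Schaerf showed that a coalition can be split off when it has no real competition with the other agents, however many interests they share. We ask what happens when the competition is small but not zero.

We prove that, for goods of equal value, a coalition that competes with the others for only $c$ goods can be summarized by a weighted list of $m^{O(c+1)}$ of its subcoalitions, where $m$ is the size of the instance. Merging interchangeable subcoalitions cannot achieve this, as it may leave an exponent quadratic in $c$. For arbitrary values, we obtain all Shapley values exactly in deterministic time $m^{O(w+1)}$ whenever, at each value threshold, the agents can be split recursively into coalitions that compete with the rest for at most $w$ goods. The splitting need not be given, and the treewidth may be arbitrary. Under the Exponential Time Hypothesis, the exponent is optimal up to a constant factor. The same algorithm computes the Tutte polynomial of a transversal matroid or gammoid of bounded branch-width in time polynomial in the size of a graph presenting it.

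## 1 Introduction

### 1.1 Coalitional Games

A coalitional game $\langle N,v\rangle$ gives a worth $v(C)$ to each subset $C$ of a set $N$ of $n$ agents. The Shapley value (Shapley, 1953) divides $v(N)$ by paying agent $i$ the amount

$$\phi_i(v)=\sum_{C\subseteq N\setminus\{i\}}\frac{|C|!\,(n-|C|-1)!}{n!}\big(v(C\cup\{i\})-v(C)\big).\tag{1}$$

We call

$$\lambda_v(Z)=v(Z)+v(N\setminus Z)-v(N)$$

the *rivalry* of a coalition $Z$. It is the amount by which the separate claims of $Z$ and its complement exceed what is available. For a matroid rank function, it is the usual connectivity function.

### 1.2 Allocation Games

In an allocation game, $v(C)$ is the optimal value of an assignment of goods to the members of $C$. In the Italian research assessment VQR, for instance, the agents are researchers and the goods are publications. Greco, Lupia and Scarcello (2015, 2020) showed that the Shapley value of these games is #P-hard in general, and found islands of tractability based on bounded treewidth.

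Lupia et al. (2017) used a different kind of structure. Their Separability theorem says that a coalition of rivalry zero can be solved apart from the other agents. It eliminated 2427 of the 3562 researchers in their case study. Its hypothesis concerns only the worth function, and allows any number of co-authorships across the split. This suggests our question:

> *Is small rivalry, without any small separator in the graph, enough to decompose the computation of the Shapley value?*

The closest results come from matroid theory, where recursive splitting at low connectivity is measured by branch-width. Hliněný (2006) computes the Tutte polynomial in polynomial time for matroids of bounded branch-width represented over a fixed finite field. Král' (2012) extends this to matroids given with a decomposition of bounded *decomposition width*. Both methods need the subsets of one side to fall into boundedly many types, as seen from the other side. Funk, Mayhew and Newman (2023, Proposition 6.1) proved that bounded branch-width does not ensure this for transversal matroids. The rank functions of these matroids are exactly the allocation games with unit values and one good per agent.

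### 1.3 Contribution

We answer the question positively. The relevant parameter is the *rivalry width* $w$, defined in Section 3. Below, $m$ is the size of the input.

- We extend separability to every rivalry $c$. For unit values, $m^{O(c+1)}$ weighted subcoalitions carry everything that a coalition of rivalry $c$ contributes to the Shapley values of the other agents (Theorem 7).
- We compute the exact Shapley value of any allocation game in time $m^{O(w+1)}$ (Theorem 8). We get the same bound for the Tutte polynomial of a gammoid presented by a digraph (Corollary 9). To our knowledge, no polynomial-time algorithm for arbitrary fixed width has been published for either problem.
- We show that computing the Shapley value is #W[1]-hard with parameter $w$. Under the Exponential Time Hypothesis (ETH), time $f(w)m^{o(w)}$ is impossible (Theorem 10).
- We show that a coalition of rivalry $c$ can have $m^{\Omega(c^2)}$ types of subcoalitions (Fact 11). Our summaries are therefore much shorter than a list of types. They rely on cancellation in a signed sum over chains of cuts.

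## 2 Preliminaries

An *allocation scenario* $\mathcal A=\langle N,\mathbb G,\Omega,\mathtt{val},k\rangle$ consists of agents $N$, goods $\mathbb G$ with non-negative rational values $\mathtt{val}$, a set $\Omega(i)$ of goods wanted by each agent $i$, and a capacity $k$. An allocation for $C\subseteq N$ gives each $i\in C$ at most $k$ goods of $\Omega(i)$, and uses no good twice. The largest total value of such an allocation is $\mathtt{opt}(C)$, and the associated game is $\langle N,\mathtt{opt}\rangle$. The *agents graph* joins two agents if they want a common good. We write $\|\mathcal A\|$ for the bit length of $\mathcal A$, and $[\,\cdot\,]$ for the indicator of a statement.

Let $\theta_1>\dots>\theta_q$ be the positive values of goods, and let $\theta_{q+1}=0$. The $j$-th *level* of $\mathcal A$ is the game in which $r_j(C)$ is the largest number of goods of value at least $\theta_j$ in an allocation for $C$. The sets of goods that can be allocated to $C$ are the independent sets of a transversal matroid (see Oxley, 2011). The greedy algorithm therefore attains all the numbers $r_j(C)$ at once, which gives

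$$\mathtt{opt}=\sum_j(\theta_j-\theta_{j+1})\,r_j,\qquad \phi_i(\mathtt{opt})=\sum_j(\theta_j-\theta_{j+1})\,\phi_i(r_j).\tag{2}$$

We treat levels as flow problems. A *network* is a directed multigraph on $V\cup\{t\}$, with $N\subseteq V$ and $t\notin V$. Its size is its number of nodes plus arcs. For $S\subseteq V$, let $\delta(S)$ count the arcs leaving $S$. The *network game* is

$$r(C)=\min\{\delta(S): C\subseteq S\subseteq V\}.$$

By Menger's theorem, this is the largest number of arc-disjoint paths from $C$ to $t$. Counting arcs gives

$$\delta(S\cap S')+\delta(S\cup S')\le\delta(S)+\delta(S'),\tag{3}$$

with equality if no arc joins $S\setminus S'$ and $S'\setminus S$ in either direction. Hence $r$ is submodular. Moreover, among the sets lying between two given nested sets, $\delta$ has a largest and a smallest minimizer. Both are found by a maximum flow computation.

Each level $r_j$ is the game of a network of size $O(\|\mathcal A\|)$. Join agent $i$ to a new node $i'$ by $\min(k,|\Omega(i)|)$ parallel arcs. Then join $i'$ to each good of $\Omega(i)$ of value at least $\theta_j$, and join each good to $t$.

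## 3 The Rivalry Width of an Allocation Game

In a level $r$, the rivalry $\lambda_r(Z)$ is the least number of goods claimed twice when $Z$ and $N\setminus Z$ each choose a maximum allocation. Indeed, the union of the two chosen sets has at most $r(N)$ goods. This number is reached by splitting a maximum allocation for $N$ and extending its two sets of goods.

A *hierarchy* is a rooted binary tree whose leaves are the agents. We identify each node with the coalition below it. The *width* of a hierarchy for a game $v$ is the largest value of $\lambda_v$ at a node, and the width of $v$ is the least width of a hierarchy. In standard terms, this is the branch-width of $\lambda_v$.

The **rivalry width** $w(\mathcal A)$ is the largest width of a level of $\mathcal A$. Different levels may use different hierarchies. If all values are integers, (2) shows that $w(\mathcal A)$ is at most the width of $\mathtt{opt}$ itself.

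For fixed $k$, bounded treewidth is a special case.

**Fact 1 (Treewidth).** *If the agents graph has treewidth $d$, then $w(\mathcal A)\le k(d+1)$.*

*Proof.* Root a tree decomposition and attach each agent, as a leaf, to a bag containing it. Duplicate bags to make the tree binary, and remove superfluous nodes. For each node $Z$ of the resulting hierarchy, there is a bag $S$ such that no edge joins $Z\setminus S$ to $N\setminus(Z\cup S)$. Thus every level $r$ satisfies

$$r(N)\ge r(Z\setminus S)+r(N\setminus(Z\cup S))\ge r(Z)+r(N\setminus Z)-k|S|.\qquad\square$$

**Example 2.** Let all values be 1, and arrange any number of departments in a row. Consecutive departments share at most $c$ goods, and other pairs share none. Suppose that each department $D$ can fill all but $c$ of its $k|D|$ slots with unshared goods. Co-authorship inside departments is otherwise arbitrary, so the treewidth is unbounded.

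After deleting the at most $2c$ shared goods of $D$, every subset of $D$ has rivalry at most $c$. Restoring a good raises rivalry by at most 2, so these subsets have rivalry at most $5c$. Likewise, initial segments of the row have rivalry at most $2c$. Hence $w(\mathcal A)\le5c$. ◁

## 4 Properties of Almost Separable Coalitions

Throughout this section, fix a network of size $m$, its game $r$, and a coalition $Z$ with $\lambda_r(Z)=c$. Write $\bar Z=N\setminus Z$.

Choose $P\supseteq Z$ and $Q\supseteq\bar Z$ with $\delta(P)=r(Z)$ and $\delta(Q)=r(\bar Z)$. Subdivide every arc between $P\setminus Q$ and $Q\setminus P$, and put the new node in both $P$ and $Q$. This preserves $r$, $\delta(P)$ and $\delta(Q)$. From now on we use the subdivided network, whose size is $M\le3m$.

Let $I=P\cap Q$ and $U=P\cup Q$. Equality holds in (3) for $P$ and $Q$, and $N\subseteq U$. Therefore

$$a:=\delta(I)\ge0,\qquad b:=\delta(U)-r(N)\ge0,\qquad a+b=c.\tag{4}$$

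The two sides interact only through $I$ and $V\setminus U$. These regions may be very large, but (4) limits the useful ways of cutting them.

Call $A\subseteq I$ *closed* if $\delta(A')>\delta(A)$ whenever $A\subsetneq A'\subseteq I$. Call $B$, with $U\subseteq B\subseteq V$, *open* if $\delta(B')>\delta(B)$ whenever $U\subseteq B'\subsetneq B$. These are versions of the closest cuts used in kernelization (Kratsch & Wahlström, 2020).

For $A\subseteq I$, let $\mathrm{cl}(A)$ be the largest minimizer of $\delta$ between $A$ and $I$. It is closed, and it lies in every closed $A_1\supseteq A$. Indeed, $\delta(\mathrm{cl}(A)\cap A_1)\ge\delta(\mathrm{cl}(A))$, so (3) gives $\delta(\mathrm{cl}(A)\cup A_1)\le\delta(A_1)$, which forces $\mathrm{cl}(A)\subseteq A_1$.

For $B\supseteq U$, let $\mathrm{int}(B)$ be the smallest minimizer of $\delta$ between $U$ and $B$. Exchanging unions and intersections in the same argument shows that it is the largest open subset of $B$. In particular, a union of open sets is open.

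A *profile* is a pair $(A,B)$ with $A$ closed and $B$ open. Order profiles by inclusion in both coordinates. Any two profiles have a least upper bound,

$$(A,B)\vee(A',B')=(\mathrm{cl}(A\cup A'),\,B\cup B').$$

A *chain* is a nonempty totally ordered set of profiles.

**Lemma 3 (Few chains).** *Every chain has at most $c+1$ members. There are at most $2(4M)^c$ chains, and they can be listed in time $m^{O(c+1)}$.*

*Proof.* On closed sets, $\delta$ is strictly increasing under inclusion and takes values in $[0,a]$. On open sets, it is strictly decreasing and takes values in $[r(N),r(N)+b]$. So a chain has at most $a+b+1$ members.

A maximal nested family of closed sets starts at $\mathrm{cl}(\emptyset)$ and takes at most $a$ steps. By maximality, each step has the form $A\mapsto\mathrm{cl}(A\cup\{x\})$. There are thus at most $M^a$ such families, and we find them by trying all sequences of nodes. Similarly, there are at most $M^b$ maximal nested families of open sets, obtained from $\mathrm{int}(V)$ by steps $B\mapsto\mathrm{int}(B\setminus\{x\})$ with $x\notin U$.

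Every chain lies on a monotone corner-to-corner path in the grid formed by one family of each kind. A grid has at most $2^c$ such paths, and a path has at most $2^{c+1}$ subsets. $\square$

The *trace* of $S\subseteq V$ is the pair $(S\cap I,\,S\cup U)$. For a coalition $C$ and a profile $F$, define

$$h_C(F)=\min\{\delta(S): C\subseteq S\subseteq V,\ S\text{ has trace }F\},$$

with $\min\emptyset=\infty$. This value lies in $\{0,\dots,M,\infty\}$ and is computed by one maximum flow. Note that $h_\emptyset(F)$ is always finite.

**Lemma 4 (Profiles suffice).** *For every $C\subseteq N$, we have $r(C)=\min_F h_C(F)$. If $F^*$ attains the minimum, then $h_C(F\vee F^*)\le h_C(F)$ for every profile $F$.*

*Proof.* Given $S\supseteq C$, put

$$S'=S\cup\mathrm{cl}(S\cap I),\qquad \hat S=S'\cap\mathrm{int}(S\cup U).$$

We have $S\cap\mathrm{cl}(S\cap I)=S\cap I$ and $S'\cup\mathrm{int}(S\cup U)=S\cup U$. Hence (3) gives

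$$\delta(S')\le\delta(S)+\delta(\mathrm{cl}(S\cap I))-\delta(S\cap I)\le\delta(S),$$

$$\delta(\hat S)\le\delta(S')+\delta(\mathrm{int}(S\cup U))-\delta(S\cup U)\le\delta(S').$$

The set $\hat S$ contains $C$, because $C\subseteq U$. Its trace is the profile $(\mathrm{cl}(S\cap I),\mathrm{int}(S\cup U))$. Taking $\delta(S)=r(C)$ proves the first statement, since $h_C\ge r(C)$ by definition.

For the second, assume $h_C(F)<\infty$, and let $S$ and $S^*$ attain $h_C(F)$ and $h_C(F^*)$. Since $\delta(S\cap S^*)\ge r(C)=\delta(S^*)$, inequality (3) gives $\delta(S\cup S^*)\le\delta(S)$. The construction above turns $S\cup S^*$ into a superset of $C$ with trace $F\vee F^*$, without increasing $\delta$. $\square$

Once a profile is fixed, the two sides no longer interact.

**Lemma 5 (Additivity).** *For every profile $F$, every $X\subseteq Z$ and every $Y\subseteq\bar Z$,*

$$h_{X\cup Y}(F)=h_X(F)+h_Y(F)-h_\emptyset(F).$$

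*Proof.* Let $F=(A,B)$. If $(X\cup Y)\cap I\not\subseteq A$, both sides are infinite, so assume otherwise. The sets with trace $F$ are

$$S=A\cup(B\setminus U)\cup S_1\cup S_2,\qquad S_1\subseteq P\setminus Q,\quad S_2\subseteq Q\setminus P.$$

No arc joins $P\setminus Q$ and $Q\setminus P$. Thus $\delta(S)=f_1(S_1)+f_2(S_2)$ for functions $f_1,f_2$ determined by $F$. The condition $X\subseteq S$ constrains only $S_1$, and $Y\subseteq S$ constrains only $S_2$. Minimizing the two summands separately, in each of the four terms, gives the identity. $\square$

Thus the vector $h_X$ determines how $X$ behaves with every $Y$. There are too many such vectors to store. The next identity lets us look at only $c+1$ coordinates at a time. Its proof is the classical argument of Weisner (1935). Related signed sums over chains express a matroid in terms of nested matroids (Derksen & Fink, 2010; Hampe, 2017).

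**Lemma 6 (Chain expansion).** *For every $C\subseteq N$ and every integer $\tau$,*

$$[r(C)\le\tau]=\sum_{\text{chains }\Gamma}(-1)^{|\Gamma|-1}\,[h_C(F)\le\tau\text{ for all }F\in\Gamma].$$

*Proof.* Let $K=\{F:h_C(F)\le\tau\}$. If $r(C)>\tau$, then $K$ is empty and both sides vanish. Otherwise, Lemma 4 gives $F^*\in K$ such that $F\vee F^*\in K$ for all $F\in K$.

For $F\in K$, let $\mu(F)$ be the sum of $(-1)^{|\Gamma|-1}$ over the chains $\Gamma\subseteq K$ with largest member $F$. We must show that $\sum_{F\in K}\mu(F)=1$. For each $H\in K$,

$$\sum_{F\in K,\ F\le H}\mu(F)=1,$$

because adding or removing $H$ pairs off, with opposite signs, all the chains counted here except $\{H\}$.

For $H\in K$ with $H\ge F^*$, let $\nu(H)$ be the sum of $\mu(F)$ over the $F\in K$ with $F\vee F^*=H$. For such $H$, the conditions $F\le H$ and $F\vee F^*\le H$ are equivalent. Therefore

$$\sum_{H'\in K,\ F^*\le H'\le H}\nu(H')=1.$$

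This gives $\nu(F^*)=1$ and, by induction, $\nu(H)=0$ for $H>F^*$. Hence $\sum_F\mu(F)=\sum_H\nu(H)=1$. $\square$

When $c=0$ there is a single profile, and Lemmas 4 and 5 give $r(X\cup Y)=r(X)+r(Y)$. Applied to each level, this is the Separability theorem of Lupia et al. We can now state its extension.

A *list* on $Z$ is a function $\alpha:2^Z\to\mathbb Q$, stored by its nonzero entries. Two lists $\alpha,\beta$ on $Z$ are *equivalent* if, as polynomials in $x$ and $y$,

$$\sum_{X\subseteq Z}\alpha(X)\,x^{|X|}y^{r(X\cup Y)}=\sum_{X\subseteq Z}\beta(X)\,x^{|X|}y^{r(X\cup Y)}\qquad\text{for every }Y\subseteq\bar Z.\tag{5}$$

To control bit lengths, define the *height* of $\alpha$ as $\log d+\log\max(1,\sum_X|\alpha(X)|)$, where $d$ is the least common denominator of its entries.

**Theorem 7 (Separability at rivalry $c$).** *Let $Z$ have rivalry $c$ in the game of a network of size $m$, and let $L=(7m)^{2c+2}$. Every list $\alpha$ on $Z$ is equivalent to a list $\beta$ with at most $L$ nonzero entries. Such a list can be computed deterministically, in time polynomial in $L$ and the bit length of $\alpha$, with height at most that of $\alpha$ plus $O(L\log L)$.*

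*Proof.* A *test* consists of a chain $\Gamma$, a size $s\in\{0,\dots,n\}$ and a map $\eta:\Gamma\to\{0,\dots,M,\infty\}$. A set $X\subseteq Z$ *passes* it if $|X|=s$ and $h_X$ agrees with $\eta$ on $\Gamma$. By Lemma 3, the number of tests is at most

$$2(4M)^c\,(n+1)\,(M+2)^{c+1}\le 2(12m)^c\,m\,(4m)^{c+1}\le L.$$

Fix $Y\subseteq\bar Z$, $s$ and $\tau$, and apply Lemma 6 to $X\cup Y$. By Lemma 5, the term of a chain $\Gamma$ depends on $X$ only through the restriction of $h_X$ to $\Gamma$. So the function

$$X\mapsto[\,|X|=s\,]\cdot[\,r(X\cup Y)\le\tau\,]$$

is a linear combination of indicators of tests. Subtracting the same function for $\tau-1$ isolates the coefficient of $x^sy^\tau$ in (5). Consequently, two lists are equivalent if, for every test, they give the same total weight to the sets passing it.

Build the 0/1 matrix $\Phi$ recording which sets in the support of $\alpha$ (columns) pass which tests (rows). By Gaussian elimination, choose at most $L$ columns forming a basis of its column space. Let $\beta$ be the solution of $\Phi\beta=\Phi\alpha$ supported on them. Then $\beta$ is equivalent to $\alpha$.

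Finally, $\beta=R^{-1}u$, where $R$ is a nonsingular 0/1 submatrix of order at most $L$ and $u$ consists of entries of $\Phi\alpha$. All minors of $R$ are integers of absolute value at most $L!$. By Cramer's rule, the common denominator grows by a factor of at most $L!$, and the sum of absolute values by a factor of at most $L^2L!$. $\square$

In particular, take $\alpha\equiv1$. For every agent outside $Z$, the sum over all subsets of $Z$ implicit in (1) can be replaced by one and the same weighted sum of at most $L$ subsets.

## 5 Computing the Shapley Value

We compress lists from the leaves of a hierarchy to its root. Shrinking dynamic programming tables by linear algebra follows the rank-based approach of Bodlaender, Cygan, Kratsch and Nederlof (2015).

To find the hierarchy, we use the following theorem of Oum and Seymour (2007). Let $\lambda$ be an integer-valued symmetric submodular function on $n$ elements, with $\lambda(\emptyset)=0$, that can be evaluated in time $\gamma$. For $w\ge1$, a branch-decomposition of width at most $w$, if one exists, can be found in time $O(\gamma n^{8w+9}\log n)$. Rooting it at an edge gives a hierarchy of the same width. The faster algorithm of Korhonen and Oum (2026) could also be used.

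---

**Algorithm 1.** Counting coalitions by size and worth

**Input:** A network game $r$, a hierarchy, and a nonempty family $\mathcal F_i\subseteq\{\emptyset,\{i\}\}$ for each agent $i$.

**Output:** The sum of $x^{|C|}y^{r(C)}$ over the coalitions $C$ with $C\cap\{i\}\in\mathcal F_i$ for all $i$.

1. At each leaf $i$, let $\beta_{\{i\}}$ be the indicator of $\mathcal F_i$.
2. At each inner node $Z$ with children $Z_1,Z_2$, from the bottom up:
   - form the list $\alpha(X)=\beta_{Z_1}(X\cap Z_1)\,\beta_{Z_2}(X\cap Z_2)$;
   - compress $\alpha$ to $\beta_Z$ by Theorem 7, applied to $Z$ in the input network.
3. Return $\sum_C\beta_N(C)\,x^{|C|}y^{r(C)}$.

---

**Theorem 8 (Exact computation).** *The Shapley values of all agents of an allocation scenario $\mathcal A$ can be computed exactly in deterministic time $\|\mathcal A\|^{O(w(\mathcal A)+1)}$. Neither the width nor a hierarchy has to be supplied.*

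*Proof.* We first analyze Algorithm 1. Let $\chi_Z$ be the indicator of the sets $X\subseteq Z$ with $X\cap\{i\}\in\mathcal F_i$ for all $i\in Z$. We claim that $\beta_Z$ is equivalent to $\chi_Z$. This is clear at the leaves. At an inner node, fix $Y\subseteq N\setminus Z$ and consider

$$\sum_{X_1\subseteq Z_1}\ \sum_{X_2\subseteq Z_2}\beta_{Z_1}(X_1)\,\beta_{Z_2}(X_2)\,x^{|X_1|+|X_2|}\,y^{r(X_1\cup X_2\cup Y)}.$$

For each $X_2$, the set $X_2\cup Y$ is disjoint from $Z_1$. By induction, we may therefore replace $\beta_{Z_1}$ by $\chi_{Z_1}$. In the same way, we may then replace $\beta_{Z_2}$ by $\chi_{Z_2}$. So $\alpha$, and hence $\beta_Z$, is equivalent to $\chi_Z$. At the root, this says that the output is correct.

Suppose that the network has size $m$ and the hierarchy has width $w$. Put $L=(7m)^{2w+2}$. Every list has at most $L^2$ entries. The height of a product list is at most the sum of the two heights, and each of the $n-1$ compressions adds $O(L\log L)$. All weights thus have $O(nL\log L)$ bits, and the algorithm takes time $m^{O(w+1)}$.

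Now let $r$ be a level of $\mathcal A$. Apply the theorem of Oum and Seymour to $\lambda_r$ with $w=1,2,\dots$ until it succeeds. For each agent $i$, run Algorithm 1 once with $\mathcal F_i=\{\{i\}\}$ and once with $\mathcal F_i=\{\emptyset\}$, leaving the other agents unrestricted. The outputs give the total worth $R_s^+$ of the size-$s$ coalitions containing $i$, and the total worth $R_s^-$ of those avoiding $i$. By (1),

$$\phi_i(r)=\sum_{s=0}^{n-1}\frac{s!\,(n-s-1)!}{n!}\,(R_{s+1}^+-R_s^-).$$

There are at most $|\mathbb G|$ levels, and (2) combines them. $\square$

A *gammoid* is presented by a digraph, a set of target vertices and a ground set $N$ of vertices. The rank of $C\subseteq N$ is the largest number of vertex-disjoint paths from $C$ to the targets. A bipartite presentation of a transversal matroid is a special case.

**Corollary 9 (Tutte polynomial).** *The Tutte polynomial of a gammoid of branch-width $w$, presented by a digraph of size $m$, can be computed in deterministic time $m^{O(w+1)}$.*

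*Proof.* Replace each vertex $u$ by an arc $u^-\to u^+$ and each original arc $uv$ by $u^+\to v^-$. Add $u^+\to t$ for each target $u$, and identify $u\in N$ with $u^-$. The rank function is the game of this network. Find a hierarchy as above and run Algorithm 1 without restrictions. It counts the subsets of each size and rank, and these counts determine the Tutte polynomial. $\square$

## 6 Lower Bounds

### 6.1 The Exponent Is Optimal under ETH

Counting $p$-cliques is #W[1]-hard with parameter $p$ (Flum & Grohe, 2004). Under ETH, they cannot even be detected in a graph $H$ in time $f(p)|H|^{o(p)}$ (Chen, Huang, Kanj & Xia, 2006).

We encode cliques as small violations of Hall's condition, an idea that goes back to Stockmeyer (see McCormick, 1983). Our gadget is a dual, higher-rank version of the example of Funk et al. (2023, Section 4). We then extract counts from Shapley values by interpolation, as Aziz and de Keijzer (2014) do for matching games.

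**Theorem 10 (Hardness).** *Computing the Shapley value of a given agent is #W[1]-hard with parameter $w=w(\mathcal A)$, under parameterized Turing reductions. Under ETH, it cannot be done in time $f(w)\|\mathcal A\|^{o(w)}$ for any computable $f$. Both statements hold for $k=1$ and unit values, even if $w$ is replaced by the largest rivalry of any coalition.*

*Proof.* Let $H=(W,E)$ be a simple graph and let $p\ge3$. Define a scenario with $k=1$, unit values, and agents $N_0=T\cup W\cup E$, where $T$ is a set of $p+1$ new elements. Its set of goods $\mathbb G_0$ consists of:

- a good $g_u$ for each vertex $u$, wanted by $u$ and by all of $T$;
- a good $g_e$ for each edge $e$, wanted by $e$ and by its two ends.

Thus $n_0:=|N_0|=|\mathbb G_0|+p+1$. Write $\mathtt{opt}_0$ for its worth function. Call $C\subseteq N_0$ *short* if $\mathtt{opt}_0(C)<|C|$, and let $d_s$ count the short coalitions of size $s$.

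We claim that, for $s^*=n_0-p-\binom p2$, the number of $p$-cliques is $d_{s^*}$. Let $C$ be short. By Hall's theorem, some $D\subseteq C$ wants fewer than $|D|$ goods in total. Let $K$ be the set of goods wanted by nobody in $D$, and let $J$ be the set of agents wanting a good in $K$. Then $J\cap D=\emptyset$, and

$$|J|\le n_0-|D|\le n_0-(|\mathbb G_0|-|K|+1)=|K|+p.$$

If $K$ contained a vertex good, then $J$ would contain $T$ and the $|K|$ agents indexing $K$, contradicting this bound. So $K$ corresponds to a set of edges with at most $p$ ends in total. It follows that $|K|\le\binom p2$, and

$$|C|\ge|D|\ge n_0-p-|K|\ge s^*.$$

If $|C|=s^*$, then these edges form a $p$-clique and $C=D=N_0\setminus J$. Conversely, removing the vertices and edges of a $p$-clique from $N_0$ leaves $s^*$ agents who want at most $|\mathbb G_0|-\binom p2=s^*-1$ goods. This proves the claim.

For $\ell=1,\dots,n_0+1$, form $\mathcal A_\ell$ by adding $\ell$ new agents and $\ell$ new goods of value 1. Each new agent wants all new goods. One new good is also wanted by all of $N_0$. The agents outside $T$ can be served simultaneously, so every coalition $Z$ has rivalry at most

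$$|Z|+|N\setminus Z|-\mathtt{opt}(N)=p+1.$$

A coalition formed by $C\subseteq N_0$ and $j$ new agents is worth $j+\min(|C|,\mathtt{opt}_0(C)+1)$ if $j<\ell$. If $j=\ell$, it is worth $\ell+\mathtt{opt}_0(C)$. Hence a new agent $z$ contributes 0 when it joins all the other new agents together with a short $C$, and contributes 1 otherwise. By (1),

$$\frac{(n_0+\ell)!}{(\ell-1)!}\,(1-\phi_z)=\sum_{s=0}^{n_0}d_s\,(n_0-s)!\;\ell(\ell+1)\cdots(\ell+s-1).$$

The right side is a polynomial in $\ell$ of degree at most $n_0$, written in the basis of rising factorials. Its $n_0+1$ values determine every $d_s$ in polynomial time. We have thus counted $p$-cliques from polynomially many Shapley values, in scenarios of polynomial size whose rivalries are all at most $p+1$. $\square$

### 6.2 Merging Subcoalitions Is Not Enough

Say that $X,X'\subseteq Z$ have the same *type* if $\mathtt{opt}(X\cup Y)=\mathtt{opt}(X'\cup Y)$ for all $Y\subseteq N\setminus Z$. Keeping one subcoalition of each type cannot give the bound of Theorem 7.

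**Fact 11 (Many types).** *For all integers $c\ge1$ and $q\ge2$, there is a scenario with $k=1$, unit values, $n=3c^2q$ agents and at most $n$ goods, in which a coalition of rivalry at most $2c$ has at least $q^{c^2}$ types of subcoalitions, all of the same size and worth.*

*Proof.* Let $W$ be a set of $u=c^2q$ agents, divided into $c$ blocks of size $cq$. The goods are a pool of $u-2c$ goods wanted by all of $W$, a good $g_x$ wanted by each $x\in W$, and a spare good $e_j$ for each block $j$. For each $x$ in block $j$, add an agent $z_x$ wanting $g_x$ and $e_j$, and an agent $z'_x$ wanting only $g_x$. Let $Z$ consist of these $2u$ added agents.

Choose a $c$-subset $W_j$ of each block $j$. There are $\binom{cq}{c}^c\ge q^{c^2}$ choices. Let $X$ contain $z_x$ for $x\in\bigcup_jW_j$, and $z'_x$ for all other $x\in W$. Then $|X|=\mathtt{opt}(X)=u$.

For a $c$-subset $J$ of $W$, the coalition $X\cup(W\setminus J)$ has $2u-c$ members, exactly as many as there are goods.

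- If $J$ is none of the $W_j$, pick $x_j\in W_j\setminus J$ for each $j$. Give $g_{x_j}$ to $x_j$ and $e_j$ to $z_{x_j}$. The other members of $X$ take their goods $g_x$, and the remaining agents take the pool. Everyone is served.
- If $J=W_j$, then the $c+1$ goods $e_j$ and $g_x$ ($x\in W_j$) are wanted by only $c$ members of the coalition. Some good is unused, so someone is not served.

The type of $X$ therefore determines all the $W_j$. The first case also shows that $\mathtt{opt}(N)=2u-c$. Hence $Z$ has rivalry at most $(u+c)+u-(2u-c)=2c$. $\square$

## 7 Conclusions and Future Work

Separability extends from rivalry zero to any bounded rivalry. Bounded rivalry width is thus an island of tractability for the exact Shapley value. For fixed capacity it includes bounded treewidth, and under ETH the linear dependence of the exponent on the width is unavoidable.

These results are theoretical. We have not implemented the algorithm, and we do not know the rivalry width of the large component left by Lupia et al. (2017), whose treewidth they estimated at 64. Measuring it, together with the number of chains that actually occur, would show whether the method can help on research assessment data. It also remains open whether Corollary 9 holds when the gammoid is given only by a rank oracle.
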